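\documentclass{article}

\usepackage{booktabs}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\hc}{\hat{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lang}{\mathcal{L}_{\G}}
\newcommand{\ax}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\sysn}{\ensuremath{\mathrm{CB}_n}}
\newcommand{\sysG}{\ensuremath{\mathrm{CB}_{\G}}}
\newcommand{\sysI}{\ensuremath{\mathrm{CB}^{\infty}_{\G}}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\fit}{\mathrm{fit}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Common Belief in Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
{\AA}gotnes recently axiomatised the common belief of a single group of KD45 agents, in a language without individual belief operators. What happens when there are several groups? We take an arbitrary family of groups from a finite set of KD45 agents, with one common belief operator for each group and no other modalities, and give a sound and complete axiomatisation for every such family. Call a member of a group $G$ \emph{private} if every group in the family that contains her includes $G$. We show that the logic is finitely axiomatisable exactly when, in each group with at most one private member, every non-private member belongs to a proper subgroup in the family. We give a finite system in all these cases. Already for the two groups $\{1,2\}$ and $\{2,3\}$ there is none. Strong completeness holds exactly when every group has a private member. The case of one group gives {\AA}gotnes's theorem, with strong completeness in place of completeness.
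\end{abstract}

\section{Introduction}

A fact is common belief in a group when it holds at every state that can be reached in one or more steps along the accessibility relations of the members. The familiar axiomatisations \cite{fhmv} describe this notion with the help of individual belief operators. {\AA}gotnes \cite{agotnes}, answering a question of Herzig, determined what is left when those operators are removed. For $n\geq 2$ KD45 agents, and a single operator $C$ for the group of all of them, the logic is the system \sysn. It extends KD4 with the axiom $C(C\phi\to\phi)$, attributed there to Bonanno, and with the counting axiom
\[
\bigwedge_{0\leq k\leq n}\hc\phi_k\to\hc\bigvee_{0\leq k<l\leq n}(\hc\phi_k\wedge\hc\phi_l),
\]
where $\hc$ is the dual of $C$.

Suppose now that we have a family $\G$ of groups, and an operator $C_G$ for each $G\in\G$. A copy of these axioms for each group is not enough. For example, if $G$ and $H$ have a member in common, then
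\[
C_G\phi\to\hc_H\phi
\]
is valid, because any state she considers possible is reachable for both groups. Shared members also affect counting: such a member has only one set of beliefs, which has to serve in every group she belongs to. What is the logic of these operators, and do finitely many axioms still suffice?

The answers depend on how the groups overlap. A member of a group $G$ is \emph{private} if every group in $\G$ that contains her includes $G$. She is \emph{inherited} if she belongs to a group in $\G$ that is properly included in $G$. Otherwise she is \emph{stray}. The family is \emph{tame} if every group with a stray member has at least two private members. We prove the following, for every family of groups from a finite set of KD45 agents.
\begin{itemize}
\item The logic is axiomatised by an explicit system \sysI, which has infinitely many induction schemes (Theorem~\ref{thm:general}).
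\item The logic is finitely axiomatisable if and only if $\G$ is tame. In that case it is axiomatised by an explicit finite system \sysG\ (Theorems~\ref{thm:tame} and~\ref{thm:finite}).
\item These axiomatisations are strongly complete if and only if every group has a private member (Theorem~\ref{thm:strong}).
\end{itemize}
For a single group of $n\geq 2$ agents, \sysG\ has the same theorems as \sysn. So the main theorem of \cite{agotnes} is a special case, and it is strengthened to strong completeness. Table~\ref{tab:examples} shows that the two dividing lines are independent.

\begin{table}[t]
\centering
\begin{tabular}{lcc}\toprule
Groups & Finitely axiomatisable & Strongly complete\\ \midrule
$\{1,2,3\},\{3,4,5\}$ & yes & yes\\
$\{1\},\{2\},\{1,2\}$ & yes & no\\
$\{1,2\},\{2,3\}$ & no & yes\\
$\{1,2\},\{2,3\},\{1,3\}$ & no & no\\ \bottomrule
\end{tabular}
\caption{Four families of groups.}
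\label{tab:examples}
\end{table}

When $\G$ contains all singletons, individual belief is in the language, and completeness is classical \cite{fhmv}. Halpern and Shore \cite{hs} allow arbitrary families of possibly infinite groups, but their language keeps the individual and ``everybody believes'' operators. They show that satisfiability is sensitive to the sizes of differences of groups, and to whether groups intersect. Humml and Schr\"oder \cite{humml} axiomatise a language with only common knowledge operators. Their agents are S5, and their groups are closed under the Boolean operations. Here we assume no closure properties, and the main difficulty is that the overlap of two groups need not have an operator of its own.

Section~\ref{sec:lang} fixes the definitions. Section~\ref{sec:ax} presents the finite system, and Section~\ref{sec:comp} proves completeness, first for tame families and then in general. Sections~\ref{sec:finite} and~\ref{sec:strong} establish the two classifications. Section~\ref{sec:weak} deals with the cases K5 and KB for one group, which were left open in \cite{agotnes}, and Section~\ref{sec:concl} concludes.

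\section{Language and Semantics}
\label{sec:lang}

Fix a countably infinite set $P$ of atoms, a finite set $N$ of agents, and a non-empty family $\G$ of non-empty subsets of $N$. From now on, \emph{group} means member of $\G$, and $G,H,L$ range over groups. An agent who is in no group plays no role, so we assume that $N=\bigcup\G$. The language $\lang$ is given by
\[
\phi::=q\mid\neg\phi\mid\phi\wedge\phi\mid C_G\phi\qquad(q\in P,\ G\in\G).
\]
We abbreviate $\neg C_G\neg\phi$ by $\hc_G\phi$. Empty conjunctions are $\top$ and empty disjunctions are $\bot$.

A model $M=(W,(R_i)_{i\in N},V)$ has a non-empty set $W$ of states, binary relations $R_i$ on $W$, and a valuation $V:P\to 2^W$. We write $R(s)$ for the set of $R$-successors of $s$. The model is \emph{KD45} if each $R_i$ is serial, transitive and Euclidean. Equivalently, each $R_i(s)$ is non-empty, and $R_i(t)=R_i(s)$ whenever $t\in R_i(s)$. A \emph{$G$-path} consists of one or more steps along relations $R_i$ with $i\in G$, and $sR_Gt$ means that some $G$-path leads from $s$ to $t$. Atoms and Boolean connectives are interpreted as usual, and
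\[
M,s\models C_G\phi\quad\Leftrightarrow\quad M,t\models\phi\text{ for all }t\in R_G(s).
\]
Unless we say otherwise, validity and satisfiability refer to KD45 models. The \emph{logic of $\G$} is the set of valid formulas of $\lang$.

\begin{lemma}
\label{lem:basic}
Let $s$ be a state of a KD45 model, and choose $s_i\in R_i(s)$ for each $i\in N$.
\begin{enumerate}
\item If $i\in G$, then $R_i$ is universal on $R_i(s)$, and all states in $R_i(s)$ have the same $R_G$-successors.
\item Every $t\in R_G(s)$ satisfies $tR_ht$ for some $h\in G$.
\item $R_G(s)=\bigcup_{i\in G}R_G(s_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because $R_i$ is Euclidean and $R_G$ is transitive. For item 2, apply item 1 to the last step of a path to $t$. For item 3, a path that begins with $sR_it$ can begin with $s_iR_it$ instead. The other inclusion follows from transitivity.
\end{proof}

\begin{definition}[Tame families]
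A member $i$ of a group $G$ is \emph{private} in $G$ if $G\subseteq H$ for every group $H\ni i$, \emph{inherited} in $G$ if $i\in H\subsetneq G$ for some group $H$, and \emph{stray} in $G$ otherwise. The family $\G$ is \emph{tame} if every group with a stray member has at least two private members.
\end{definition}

A family that is closed under non-empty intersections has no stray members, and is therefore tame. The same is true of a family that contains all singletons. The family of all sets of at least two agents is not tame when $|N|\geq 3$.

Let $\sub(G)$ be the set of groups $H\subsetneq G$ that have a private member.

\begin{lemma}
\label{lem:cover}
If $\G$ is tame and $G$ has at most one private member, then every non-private member of $G$ belongs to a group in $\sub(G)$.
\end{lemma}
\begin{proof}
By tameness such a member $i$ is inherited. Take an inclusion-minimal group $H$ with $i\in H\subsetneq G$. Then $i$ is private or stray in $H$, and in both cases $H$ has a private member.
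\end{proof}

\section{Axiomatisation}
\label{sec:ax}

Each operator $C_G$ gets the axioms of \cite{agotnes}, with $n=|G|$, and common belief passes from groups to subgroups. Three further principles are needed.

The first says that what the groups consider possible can be allocated to their members, for all groups at once. Take formulas $\alpha_G$ for $G\in\G$, and $\beta_{G,r}$ for $r\in G\in\G$. An \emph{allocation} is a function $f$ that sends each such pair $(G,r)$ to a member of $G$. The share of agent $i$ under $f$ is
\[
\eta^f_i=\bigwedge_{G\ni i}\Big(\alpha_G\wedge\bigwedge_{r:\,f(G,r)=i}\hc_G\beta_{G,r}\Big).
\]
The axiom, with $f$ ranging over all allocations, is
\begin{equation}
\tag{\ax{Alloc}}
\bigwedge_{G\in\G}\Big(C_G\alpha_G\wedge\bigwedge_{r\in G}\hc_G\beta_{G,r}\Big)\to\bigvee_f\bigwedge_{L\in\G}\bigwedge_{i\in L}\hc_L\eta^f_i .
\end{equation}
For a fixed family this is a single scheme.

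The other two principles concern groups with few private members. Put
\[
B_G\phi=\bigwedge_{H\in\sub(G)}C_H\phi,\qquad \hat B_G\phi=\bigvee_{H\in\sub(G)}\hc_H\phi .
\]
An agent cannot leave one of her own sets $R_i(s)$ without the help of another agent. If she is the only private member of $G$ and the family is tame, then that other agent belongs to a subgroup. This gives
\begin{equation}
\tag{\ax{Exit}}
C_G\Big((\phi\wedge\hc_G\psi)\to\hc_G\big(\hc_G\phi\wedge(\psi\vee\hat B_G\hc_G\psi)\big)\Big).
\end{equation}
If $G$ has no private member, we use the usual induction axiom with subgroups in place of individuals, much as in \cite{humml}:
\begin{equation}
\tag{\ax{Ind}}
\big(B_G\phi\wedge C_G(\phi\to B_G\phi)\big)\to C_G\phi .
\end{equation}
The system \sysG\ is shown in Table~\ref{tab:ax}. Its \emph{core} consists of everything except \ax{Exit} and \ax{Ind}.

\begin{table}[t]
\centering
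\begin{tabular}{ll}\toprule
propositional tautologies & \ax{Prop}\\
$C_G(\phi\to\psi)\to(C_G\phi\to C_G\psi)$ & \ax{K}\\
$C_G\phi\to\hc_G\phi$ & \ax{D}\\
$C_G\phi\to C_GC_G\phi$ & \ax{4}\\
$C_G(C_G\phi\to\phi)$ & \ax{Cc}\\
$\bigwedge_{0\leq k\leq|G|}\hc_G\phi_k\to\hc_G\bigvee_{0\leq k<l\leq|G|}(\hc_G\phi_k\wedge\hc_G\phi_l)$ & \ax{Cn}\\
$C_G\phi\to C_H\phi$, for $H\subseteq G$ & \ax{Mon}\\
the allocation axiom & \ax{Alloc}\\
from $\phi$ and $\phi\to\psi$ infer $\psi$ & \ax{MP}\\
from $\phi$ infer $C_G\phi$ & \ax{Nec}\\ \midrule
the exit axiom, for $G$ with exactly one private member & \ax{Exit}\\
the induction axiom, for $G$ with no private member & \ax{Ind}\\ \bottomrule
\end{tabular}
\caption{The system \sysG. The upper part is the core.}
\label{tab:ax}
\end{table}

Suppose that $\G=\{N\}$ and $|N|=n\geq2$. Then all agents are private, so \ax{Exit} and \ax{Ind} are absent, and \ax{Mon} is trivial. Moreover \ax{Cc} gives $C_N(\beta\to\hc_N\beta)$, from which \ax{Alloc} follows by choosing $f(N,r)=r$. So in this case \sysG\ and \sysn\ have the same theorems.

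\begin{lemma}
\label{lem:sound}
The core is sound for every $\G$. If $\G$ is tame, then \sysG\ is sound.
\end{lemma}
\begin{proof}
The relations $R_G$ are serial and transitive, and $R_H\subseteq R_G$ when $H\subseteq G$. Lemma~\ref{lem:basic}.2 gives \ax{Cc}. For \ax{Cn} and \ax{Alloc}, let $s$ satisfy the antecedent, and choose $s_i\in R_i(s)$. By Lemma~\ref{lem:basic}.3, a formula $\hc_G\phi$ that holds at $s$ holds at some $s_i$ with $i\in G$. Among $|G|+1$ such formulas, two hold at the same $s_i$, which gives \ax{Cn}. For \ax{Alloc}, let $f(G,r)$ be an agent $i\in G$ such that $\hc_G\beta_{G,r}$ holds at $s_i$. Then each $s_i$ satisfies $\eta_i^f$.

Now let $\G$ be tame. If $G$ has no private member, then by Lemma~\ref{lem:cover} the truth of $B_G\phi$ at $s$ implies that $\phi$ holds throughout $R_i(s)$ for every $i\in G$. Induction on the length of paths gives \ax{Ind}.

For \ax{Exit}, let $p$ be the only private member of $G$, and let $t\in R_G(s)$ satisfy $\phi\wedge\hc_G\psi$. Take $h\in G$ with $tR_ht$. If $h\neq p$, then $h$ lies in a group in $\sub(G)$. So $t$, which is its own $R_G$-successor, satisfies $\hc_G\phi\wedge\hat B_G\hc_G\psi$. If $h=p$, take a $G$-path from $t$ to a $\psi$-state. Let $u$ be the state reached by its longest initial segment of $p$-steps, with $u=t$ if that segment is empty. Since $tR_pt$, we have $tR_pu$ and $uR_pt$, so $u$ satisfies $\hc_G\phi$. If the path ends there, then $u$ satisfies $\psi$. Otherwise its next step is $uR_lz$ with $l\neq p$. The state $z$ satisfies $\hc_G\psi$, even if it is the last state, because $zR_lz$. By Lemma~\ref{lem:cover}, $u$ satisfies $\hat B_G\hc_G\psi$.
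\end{proof}

\section{Completeness}
\label{sec:comp}

The canonical model has a relation for each group, and we have to recover a relation for each agent. The plan is the following.
\begin{itemize}
\item For each maximal consistent set we find one \emph{witness} per agent, playing the part of $s_i$ in Lemma~\ref{lem:basic}. The counting axiom merges successors, as in \cite{agotnes}, and \ax{Alloc} coordinates the choices for different groups.
\item A state of our model is a finite type together with a list of types for its witnesses. The list determines the individual relations.
\item After a step by one member of $G$, a different, private member can move to any type that $G$ needs to reach. This adapts the device in \cite{agotnes} of copying a state within one agent's cluster and leaving the cluster by another agent.
\item When there is no such private member to turn to, we use \ax{Exit} or induction.
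\end{itemize}

Fix any sound extension of the core by axiom schemes, and write $\vdash$ for derivability in it. For maximal consistent sets (MCSs) $w$ and $v$, let $wS_Gv$ mean that $\{\alpha:C_G\alpha\in w\}\subseteq v$, or equivalently that $\{\hc_G\beta:\beta\in v\}\subseteq w$. We use the standard facts about canonical models \cite{brv}. In particular, $C_G\phi\in w$ iff $\phi$ belongs to every member of $S_G(w)$. By \ax{4}, \ax{Cc} and \ax{Mon}, each $S_G$ is transitive, $wS_Gv$ implies $vS_Gv$, and $S_H\subseteq S_G$ when $H\subseteq G$. Put
\[
W_i=\{v: vS_Gv\text{ for every group }G\ni i\}.
\]
A \emph{witness tuple} for $w$ is a tuple $(v_i)_{i\in N}$ of MCSs such that, for every group $G$,
\[
wS_Gv_i\text{ for all }i\in G,\qquad\text{and}\qquad S_G(w)=\bigcup_{i\in G}S_G(v_i).
\]
The first condition implies that $v_i\in W_i$.

\begin{lemma}
\label{lem:witness}
Every MCS $w$ has a witness tuple.
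\end{lemma}
\begin{proof}
Let $I=\{(G,\beta):\hc_G\beta\in w\}$. We look for a function $g$ on $I$, with $g(G,\beta)\in G$, such that each of the sets
\[
\Phi_i=\{\alpha:C_G\alpha\in w\text{ for some }G\ni i\}\cup\{\hc_G\beta:g(G,\beta)=i\}
\]
is consistent. The candidates for $g$ form a product of finite sets, which is compact, and any inconsistency involves only finitely many formulas. So it suffices to solve the problem for a finite $I_0\subseteq I$ and, for each $G$, a single formula $\alpha_G$ with $C_G\alpha_G\in w$.

Fix $G$. For a finite set $\Delta$ of formulas let $\widehat\Delta=\bigwedge_{\beta\in\Delta}\hc_G\beta$, and call $\Delta$ a \emph{block} if $\hc_G\widehat\Delta\in w$. By \ax{4} we have $\vdash\hc_G\widehat\Delta\to\widehat\Delta$. The empty set is a block by \ax{D}, and $\{\beta\}$ is a block for $(G,\beta)\in I$ by \ax{Cc}. Among any $|G|+1$ blocks there are two whose union is a block, by \ax{Cn} applied to the formulas $\widehat\Delta$. By repeated merging, we can therefore divide $\{\beta:(G,\beta)\in I_0\}$ into possibly empty blocks $\Delta_{G,r}$, for $r\in G$.

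Apply \ax{Alloc} with $\beta_{G,r}=\widehat\Delta_{G,r}$. It gives an allocation $f$ for which every $\eta^f_i$ is consistent. Put $g(G,\beta)=f(G,r)$ for $\beta\in\Delta_{G,r}$. Then $\eta_i^f$ implies all the formulas of $\Phi_i$ under consideration. This solves the finite problem, so $g$ exists.

Extend each $\Phi_i$ to an MCS $v_i$. For $i\in G$ we have $wS_Gv_i$, and hence $S_G(v_i)\subseteq S_G(w)$. Suppose that some $y\in S_G(w)$ lies in no $S_G(v_i)$ with $i\in G$. Choose $\beta_i\in y$ with $\hc_G\beta_i\notin v_i$, and let $\beta=\bigwedge_{i\in G}\beta_i$. Then $(G,\beta)\in I$, and $\hc_G\beta\in v_i$ for $i=g(G,\beta)$, a contradiction.
\end{proof}

Fix a finite set $\Sigma$ of formulas that is closed under subformulas. The \emph{type} of an MCS $w$ is $[w]=w\cap\Sigma$. Let $T_i=\{[v]:v\in W_i\}$. For a type $a$, let $a^G=\{\psi:C_G\psi\in a\}$. Write $a\sim_ib$ if $a,b\in T_i$ and $a^G=b^G$ for all $G\ni i$.

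\begin{definition}[The model $M_\Sigma$]
A \emph{profile} for a type $a$ is a tuple $\bar b=(b_i)_{i\in N}$ with $b_i\in T_i$, such that $a^G=\bigcap_{i\in G}b_i^G$ for every group $G$. The states of $M_\Sigma$ are the pairs $(a,\bar b)$ in which $\bar b$ is a profile for $a$, and we call $a$ the type of the state. An atom is true at $(a,\bar b)$ iff it belongs to $a$. For $b\in T_i$, the \emph{cluster} $\Cl_i(b)$ is the set of states $(c,\bar d)$ with $d_i=c$ and $c\sim_ib$. The relations are given by
\[
R_i(a,\bar b)=\Cl_i(b_i).
\]
\end{definition}

\begin{lemma}
\label{lem:model}
~
\begin{enumerate}
\item If $(v_i)_{i\in N}$ is a witness tuple for $w$, then $([v_i])_{i\in N}$ is a profile for $[w]$. In particular, every type has a profile.
\item If $a\in T_i$, then a profile for $a$ remains one when its $i$th entry is replaced by $a$. So $\Cl_i(b)$ contains a state of every type $a\sim_ib$.
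\item If $\bar b$ is a profile for $a\in T_i$, and $j\neq i$, then some state $t\in\Cl_i(a)$ has $R_j(t)=\Cl_j(b_j)$.
\item $M_\Sigma$ is a finite KD45 model.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from the definitions and Lemma~\ref{lem:witness}. In item 2, only groups $G\ni i$ are affected. After the replacement, all sets in the intersection include $a^G$, and one of them equals $a^G$. For item 3, let $t$ consist of $a$ and the profile obtained from $\bar b$ by this replacement. For item 4, clusters are non-empty by item 2, and every $t\in\Cl_i(b)$ has $R_i(t)=\Cl_i(b)$.
\end{proof}

The next lemma explains the importance of private members.

\begin{lemma}
\label{lem:shortcut}
Let $p$ be private in $G$, and let $i\in G\setminus\{p\}$. If $v\in W_i$ and $vS_Gy$, then some state in $\Cl_i([v])$ has an $R_p$-successor of type $[y]$.
\end{lemma}
\begin{proof}
Every group $H\ni p$ includes $G$. For such $H$ we get $vS_Hy$, and hence $yS_Hy$ and $[v]^H\subseteq[y]^H$. In particular $[y]\in T_p$. Take a profile for $[v]$ with $i$th entry $[v]$, and replace its $p$th entry by $[y]$. The result is still a profile. Indeed, only groups $H\ni p$ are affected, all sets in the intersection for $H$ include $[v]^H$, and the one contributed by $i\in H$ equals $[v]^H$. Now apply Lemma~\ref{lem:model}, items 3 and 2.
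\end{proof}

For a state $s$ of $M_\Sigma$ and a group $G$, let $X=X(s,G)$ be the set of types of the states in $R_G(s)$. As $\Sigma$ is finite, there is a Boolean combination $\chi=\chi(s,G)$ of its members such that $\chi\in w$ iff $[w]\in X$, for every MCS $w$.

\begin{lemma}
\label{lem:closure}
Let $l\in G$ and $c\in X\cap T_l$.
\begin{enumerate}
\item $\Cl_l(c)\subseteq R_G(s)$. Hence $X$ contains every $c'\sim_lc$.
\item If $\bar b$ is a profile for $c$ and $h\in G\setminus\{l\}$, then $b_h\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a $G$-path from $s$ to a state of type $c$, and let its last step be by agent $k$. Then $c\in T_k$ and $\Cl_k(c)\subseteq R_G(s)$. If $k\neq l$, apply Lemma~\ref{lem:model}.3 to a profile for $c$ with $l$th entry $c$. It gives a state in $\Cl_k(c)$ whose set of $R_l$-successors is $\Cl_l(c)$. This proves item 1. Item 2 follows from item 1 and Lemma~\ref{lem:model}.3.
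\end{proof}

Completeness now reduces to the following property of $X$ and $\chi$:
\begin{equation}
\tag{$*$}
\text{if $l\in G$, $v\in W_l$ and $[v]\in X$, then $C_G\chi\in v$.}
\end{equation}

\begin{lemma}
\label{lem:truth}
Suppose that $(*)$ holds for all $s$ and $G$. Then $M_\Sigma,(a,\bar b)\models\phi$ iff $\phi\in a$, for all $\phi\in\Sigma$ and all states $(a,\bar b)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The only non-trivial case is $\phi=C_G\psi$. With $s=(a,\bar b)$, we must show that $\psi\in a^G$ iff $\psi$ belongs to every type in $X$.

If $i\in G$ and $(c,\bar d)R_i(c',\bar d')$, then $c^G\subseteq d_i^G=(c')^G\subseteq c'$, where the last inclusion holds because $c'\in T_i$. Following a path from $s$, we see that $a^G$ is included in every type in $X$.

Conversely, if $\psi$ belongs to every type in $X$, then $\vdash\chi\to\psi$. For each $i\in G$ we have $b_i\in X$, and $b_i=[v]$ for some $v\in W_i$. By $(*)$, $C_G\psi\in v$. Hence $\psi\in\bigcap_{i\in G}b_i^G=a^G$.
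\end{proof}

So far we have used only the core. In the next two lemmas, $\G$ is tame and the system is \sysG.

\begin{lemma}
\label{lem:exit}
Let $H$ have exactly one private member, and let $vS_Hv$ and $vS_Hy$. Then there is an MCS $u$ with $vS_Hu$ and $uS_Hv$ such that either $u=y$, or $uS_Lz$ and $zS_Hy$ for some $L\in\sub(H)$ and some $z$.
\end{lemma}
\begin{proof}
Let $O$ range over the empty prefix and the prefixes $\hc_L\hc_H$ with $L\in\sub(H)$. By \ax{Exit} and $vS_Hv$, for all $\phi\in v$ and $\psi\in y$ there is an $O$ with $\hc_H(\hc_H\phi\wedge O\psi)\in v$. One $O$ works for all pairs $(\phi,\psi)$. Otherwise we could choose a counterexample for each $O$, and their conjunctions would be a pair for which no $O$ works. For this $O$, the set
\[
\{\alpha:C_H\alpha\in v\}\cup\{\hc_H\phi:\phi\in v\}\cup\{O\psi:\psi\in y\}
\]
is consistent. Extend it to an MCS $u$. Then $vS_Hu$ and $uS_Hv$. If $O$ is empty, then $u=y$. If $O=\hc_L\hc_H$, then $\{\alpha:C_L\alpha\in u\}\cup\{\hc_H\psi:\psi\in y\}$ is consistent, and we extend it to $z$.
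\end{proof}

\begin{lemma}
\label{lem:key}
Property $(*)$ holds for all $s$ and $G$.
\end{lemma}
\begin{proof}
We first prove the following claim.
\begin{quote}
Let $H\subseteq G$ be a group with a private member. If $l\in G$, $v\in W_l$, $[v]\in X$ and $vS_Hy$, then $[y]\in X$.
\end{quote}

\emph{Case 1: $l\in H$, and $H$ has a private member other than $l$.} By Lemma~\ref{lem:closure}.1, $\Cl_l([v])\subseteq R_G(s)$. Lemma~\ref{lem:shortcut}, applied to $H$, gives $[y]\in X$.

\emph{Case 2: $l$ is the only private member of $H$.} Take $u$ as in Lemma~\ref{lem:exit}. Every group $H'\ni l$ includes $H$, so $vS_{H'}u$ and $uS_{H'}v$. Hence $u\in W_l$ and $[u]\sim_l[v]$, and $[u]\in X$ by Lemma~\ref{lem:closure}.1. If $u=y$ we are done. Otherwise $uS_Lz$ and $zS_Hy$ with $L\subsetneq H$. In a witness tuple for $u$, choose an entry $u_h$ with $h\in L$ and $u_hS_Lz$. Then $u_hS_Hy$. Since $l$ is private in $H$, we have $l\notin L$, so $h\neq l$. By Lemma~\ref{lem:closure}.2, $[u_h]\in X$. Now Case 1 applies to $h$ and $u_h$.

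\emph{Case 3: $l\notin H$.} In a witness tuple for $v$, choose an entry $v_h$ with $h\in H$ and $v_hS_Hy$. By Lemma~\ref{lem:closure}.2, $[v_h]\in X$. One of the first two cases applies to $h$ and $v_h$.

This proves the claim. If $G$ has a private member, then taking $H=G$ gives $(*)$.

Suppose that $G$ has no private member. By the claim, $B_G\chi\in v$ whenever $l\in G$, $v\in W_l$ and $[v]\in X$. It remains to show that $\vdash B_G\chi\to C_G\chi$. Let $w$ be any MCS containing $B_G\chi$, and let $wS_Hy$ with $H\in\sub(G)$. Then $[y]\in X$. Also $yS_Hy$, so $y\in W_p$ for any private member $p$ of $H$. Hence $B_G\chi\in y$. Writing $\phi=\chi\wedge B_G\chi$, we have shown that $\vdash B_G\chi\to B_G\phi$, and thus also $\vdash\phi\to B_G\phi$. By \ax{Nec} and \ax{Ind}, $\vdash B_G\chi\to C_G\phi$, as required.
\end{proof}

\begin{theorem}
\label{thm:tame}
If $\G$ is tame, then \sysG\ is sound and complete for the class of KD45 models.
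\end{theorem}
\begin{proof}
Soundness is Lemma~\ref{lem:sound}. Given a consistent formula $\phi$, take an MCS $w\ni\phi$, and let $\Sigma$ be the set of subformulas of $\phi$. By Lemma~\ref{lem:model}, $M_\Sigma$ is a KD45 model with a state of type $[w]$. That state satisfies $\phi$, by Lemmas~\ref{lem:key} and~\ref{lem:truth}.
\end{proof}

\subsection{The general case}

Without tameness, subgroups may fail to account for the steps of the non-private members. We describe those steps by finite approximations instead.

Let $\Gamma$ be a finite set of formulas of the form $C_H\gamma$. An \emph{$i$-view} over $\Gamma$ is a conjunction that has, for each $C_H\gamma\in\Gamma$ with $i\in H$, exactly one of the conjuncts $C_H\gamma\wedge\gamma$ and $\neg C_H\gamma$, and no other conjuncts. In the first case the view \emph{affirms} $C_H\gamma$. Let $\bar\sigma=(\sigma_i)_{i\in N}$ range over the tuples in which $\sigma_i$ is an $i$-view. Let $\fit(\bar\sigma)$ be the conjunction of
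\begin{itemize}
\item those $C_H\gamma\in\Gamma$ that are affirmed by $\sigma_i$ for every $i\in H$,
\item the negations of the other members of $\Gamma$, and
\item the formulas $\hc_L\sigma_i$, for $i\in L\in\G$.
\end{itemize}
Write $\sigma_G=\bigvee_{i\in G}\sigma_i$, and define
\[
B_G^\Gamma\phi=\bigwedge_{\bar\sigma}\Big((\fit(\bar\sigma)\wedge\sigma_G)\to C_G(\sigma_G\to\phi)\Big).
\]
The system \sysI\ is the core together with the following axioms, for all $G$ and $\Gamma$:
\begin{equation}
\tag{$\mathit{Ind}^{\Gamma}$}
C_G(\phi\to B^\Gamma_G\phi)\to C_G(\phi\to C_G\phi).
\end{equation}

\begin{theorem}
\label{thm:general}
For every family $\G$, the system \sysI\ is sound and complete for the class of KD45 models.
\end{theorem}
\begin{proof}
For soundness, let $t\in R_G(s)$ in a KD45 model. By Lemma~\ref{lem:basic}.1, for each $i$ there is an $i$-view $\sigma_i$ that holds throughout $R_i(t)$. Then $t$ satisfies $\fit(\bar\sigma)$ by Lemma~\ref{lem:basic}.3, and $\sigma_G$ by Lemma~\ref{lem:basic}.2. So if $t$ satisfies $B^\Gamma_G\phi$, then $\phi$ holds throughout $R_j(t)$ for every $j\in G$. Induction on the length of paths gives the validity of $\mathit{Ind}^\Gamma$.

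For completeness it is enough, as before, to prove $(*)$. An MCS lies in $W_i$ iff it contains all formulas $C_H\gamma\to\gamma$ with $i\in H$. So for each type $a\notin T_i$, finitely many of these formulas are inconsistent with $a\cup\{\neg\psi:\psi\in\Sigma\setminus a\}$. Let $\Gamma$ consist of the formulas $C_H\gamma$ used in this way, for all $i$ and $a$, together with the formulas of the form $C_H\gamma$ in $\Sigma$. An $i$-view implies $C_H\gamma\to\gamma$ whenever $C_H\gamma\in\Gamma$ and $i\in H$. Hence every MCS that contains an $i$-view has its type in $T_i$.

We show that $\vdash\chi\to B^\Gamma_G\chi$. Let $w$ contain $\chi$, $\fit(\bar\sigma)$ and $\sigma_i$, and let $y\in S_G(w)$ contain $\sigma_j$, where $i,j\in G$. Then $[w]\in X\cap T_i$ and $[y]\in T_j$, and we must show that $[y]\in X$. If $j=i$, then $[y]\sim_i[w]$, and Lemma~\ref{lem:closure}.1 applies. Suppose that $j\neq i$. Since $\fit(\bar\sigma)\in w$, every $\sigma_l$ is consistent. Choose MCSs $v_l\ni\sigma_l$, with $v_j=y$. For $C_H\gamma\in\Sigma$, the definition of $\fit$ shows that $C_H\gamma\in w$ iff $C_H\gamma\in v_l$ for all $l\in H$. So $([v_l])_{l\in N}$ is a profile for $[w]$, and Lemma~\ref{lem:closure}.2 applies.

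By \ax{Nec} and $\mathit{Ind}^\Gamma$ we get $\vdash C_G(\chi\to C_G\chi)$. An MCS $v$ as in $(*)$ contains $\chi$ and satisfies $vS_Gv$, so it contains $C_G\chi$.
\end{proof}

\section{Finite axiomatisability}
\label{sec:finite}

We now show that infinitely many schemes are unavoidable when $\G$ is not tame. The general method is a familiar one; see \cite{hughes} for a classical example of a modal logic without a finite axiomatisation. We build finite frames that refute a valid formula but validate all short valid formulas.

Suppose that $G$ has a stray member and at most one private member. For an agent $l$, let $\G_l$ be the set of groups containing $l$. Among the stray members of $G$, choose $j$ so that $\G_j$ is inclusion-minimal. Choose $H\in\G_j$ with $G\not\subseteq H$. Finally choose $i\in G\setminus H$, taking $i$ to be the private member of $G$ if there is one; a private member cannot lie in $H$. These choices have two consequences.
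\begin{itemize}
\item[(a)] Every group in $\G_j\setminus\{G\}$ contains an agent outside $G$.
\item[(b)] Every non-private member of $G$ belongs to $H$, or to a group that does not contain $j$.
\end{itemize}
Fact (a) holds because $j$ is not inherited. If $l$ were a counterexample to (b), then $\G_l\subseteq\G_j\setminus\{H\}$. So $l$ would not be inherited either. She would be stray, contrary to the choice of $j$.

For $m\geq1$ we define a KD45 frame with relations $A_l$. Its states are
\[
u_0,\dots,u_{m-1},\qquad x_0,\dots,x_{4m-2},\qquad e_l\quad(l\in N\setminus\{i,j\}).
\]
For $t<m$ write $c_t=x_{4t}$ and $z_t=x_{4t+2}$. Let $U=\{u_t:t<m\}$ and $Z=\{z_t:t<m\}$. The relations are as follows:
\begin{itemize}
\item $A_i(u_t)=U$, $A_j(u_t)=\{c_t\}$, and $A_l(u_t)=\{e_l\}$ for $l\neq i,j$;
\item for $r<4m-2$, $A_l(x_r)=\{x_{r+1}\}$ if $r$ is even and $l\notin G$, or if $r$ is odd and $l=j$;
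\item $A_i(z_t)=Z$;
\item $A_l(x)=\{x\}$ in all other cases.
\end{itemize}
Each $y\in A_l(x)$ has $A_l(y)=A_l(x)$, so the frame is KD45. The states $x_r$ form a chain
\[
c_0\xrightarrow{N\setminus G}x_1\xrightarrow{\ j\ }z_0\xrightarrow{N\setminus G}x_3\xrightarrow{\ j\ }c_1\xrightarrow{N\setminus G}\cdots\xrightarrow{\ j\ }z_{m-1}.
\]
Let $A_L$ be the transitive closure of $\bigcup_{l\in L}A_l$. By (a), each group in $\G_j\setminus\{G\}$ can travel along the whole chain. The group $G$ cannot:
\[
A_G(c_t)=\{c_t\},\quad A_G(z_t)=Z,\quad A_G(u_t)=U\cup\{c_r:r<m\}\cup\{e_l:l\in G\setminus\{i,j\}\}.
\]

We now let $G$ see $Z$ from $U$, although no $G$-path leads there. Let $F_m$ be the frame on the same states with one primitive relation $Q_L$ for each group:
\[
Q_G=A_G\cup(U\times Z),\qquad Q_L=A_L\quad\text{for }L\neq G.
\]
On $F_m$, the operator $C_L$ is interpreted as the box of $Q_L$. The first lemma says that a small set of formulas cannot detect the change.

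\begin{lemma}
\label{lem:repair}
Let $\Sigma$ be closed under subformulas and contain fewer than $m$ formulas of the form $C_L\psi$. For every valuation $V$ on $F_m$ there are a KD45 model $M$ and a surjection $\pi$ from its states to those of $F_m$ such that
\[
M,x\models\phi\quad\Leftrightarrow\quad F_m,V,\pi(x)\models\phi
\]
for all states $x$ and all $\phi\in\Sigma$.
\end{lemma}
\begin{proof}
For $L\in\G_j\setminus\{G\}$, the relation $Q_L$ is transitive and contains every pair $(x_r,x_{r+1})$. So the truth value of a formula $C_L\psi$ changes at most once along the chain. Hence there is a $t<m$ such that $c_t$ and $z_t$ agree on all $C_L\psi\in\Sigma$ with $L\in\G_j\setminus\{G\}$.

Add a state $u^*$, and let $U'=U\cup\{u^*\}$. Put $R_i(u)=U'$ for all $u\in U'$, put $R_j(u^*)=\{z_t\}$, and put $R_l(u^*)=\{e_l\}$ for $l\neq i,j$. In all other cases let $R_l(x)=A_l(x)$. Let $\pi$ send $u^*$ to $u_t$ and fix the other states, and give $x$ the valuation of $\pi(x)$. This defines a KD45 model $M$.

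We claim that $\pi[R_L(x)]=Q_L(\pi(x))$, unless $x=u^*$, $j\in L$ and $i\notin L$.
\begin{itemize}
\item If $x\notin U'$, or if $x\in U$ and $i\notin L$, then both sides are $A_L(x)$.
\item If $x\in U'$ and $j\notin L$, then both sides consist of the $e_l$ with $l\in L\setminus\{i\}$, together with $U$ if $i\in L$.
\item If $x\in U'$ and $i,j\in L$, then the left side is $A_L(\pi(x))\cup A_L(z_t)$. For $L=G$ this is $A_G(\pi(x))\cup Z=Q_G(\pi(x))$. For $L\neq G$ it is $A_L(\pi(x))$, since $A_L(z_t)\subseteq A_L(c_t)\subseteq A_L(\pi(x))$.
\end{itemize}
In the exceptional case we have $L\neq G$. With $E=\{e_l:l\in L\setminus\{j\}\}$, the two sets are then
\[
\pi[R_L(u^*)]=Q_L(z_t)\cup E,\qquad Q_L(u_t)=Q_L(c_t)\cup E.
\]
The lemma now follows by induction on $\phi$. For $\phi=C_L\psi$ we use the claim, or, in the exceptional case, the fact that $c_t$ and $z_t$ agree on $C_L\psi$.
\end{proof}

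A longer formula does detect the change. We use a diagram formula in the style of Jankov and Fine (see \cite{brv}).

\begin{lemma}
\label{lem:diagram}
Some formula is satisfiable on $F_m$ but not in any KD45 model.
\end{lemma}
\begin{proof}
Take an atom $q_x$ for each state $x$ of $F_m$. Let $\delta$ be the conjunction of a formula saying that exactly one $q_x$ is true, the formulas $q_x\to\hc_Lq_y$ for $(x,y)\in Q_L$, and the formulas $q_x\to\neg\hc_Lq_y$ for $(x,y)\notin Q_L$. Put
\[
\theta=\hc_Gq_{u_0}\wedge C_G(\delta\wedge C_H\delta).
\]
If each $q_x$ is true only at $x$, then $\theta$ holds at $u_0$ in $F_m$.

Suppose that $\theta$ holds at a state $s$ of a KD45 model. A state satisfying $\delta$ has a \emph{label}, namely the unique $x$ such that $q_x$ holds there. All states in $R_G(s)$ are labelled, and so are all their $R_H$-successors. If two labelled states are related by $R_L$, then their labels are related by $Q_L$.

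Some state in $R_G(s)$ has label $u_0$. As $u_0Q_Gz_0$, a $G$-path leads from it to a state with label $z_0$. Let $vR_lv'$, with $l\in G$, be the first step on this path at which the label leaves $U$, and let $u_t$ be the label of $v$. The states $c_r$ and $e_h$ have no $Q_G$-successors other than themselves, so the label of $v'$ is in $Z$. By (b), one of the following cases applies, and each is impossible.

\emph{Case 1: $l\in L$ for a group $L$ with $j\notin L$.} Then the label of $v'$ is in $Q_L(u_t)$, which is disjoint from $Z$.

\emph{Case 2: $l\in H$.} Since $i\notin H$, the relation $Q_H$ never moves backwards along the chain, and
\[
Q_H(u_t)=\{x_r:r\geq4t\}\cup\{e_h:h\in H\setminus\{j\}\}.
\]
The set $J=\{c_t\}\cup\{e_h:h\in H\setminus\{j\}\}$ has $|H|$ elements. Each $y\in J$ is its own only $Q_H$-predecessor in $Q_H(u_t)$. For $y\in J$, take an $H$-path from $v$ to a state with label $y$, and let $h(y)\in H$ be the agent of its first step. By Euclidicity, every state in $R_{h(y)}(v)$ is an $R_H$-predecessor of the end of this path. So all states in the non-empty set $R_{h(y)}(v)$ have label $y$. Hence $y\mapsto h(y)$ is injective, and therefore maps $J$ onto $H$. In particular $l=h(y)$ for some $y$, so the label of $v'$ is in $J$. But $J$ is disjoint from $Z$.

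\emph{Case 3: $l$ is private in $G$.} Then $l=i$, and $i$ is the only private member. Since $v\in R_G(s)$, there is an $h\in G$ with $vR_hv$. If $h\neq i$, then $h$ belongs to a group $L$ with $G\not\subseteq L$, and $i\notin L$ because $i$ is private. This gives $u_tQ_Lu_t$, which is false, as only $i$-steps enter $U$. So $vR_iv$. Together with $vR_iv'$, this gives $v'R_iv$. But no state in $Z$ has a $Q_G$-successor in $U$.
\end{proof}

Call a rule \emph{globally sound} if, in every KD45 model in which its premises hold at all states, its conclusion holds at all states. Examples are \ax{MP}, \ax{Nec} and the usual kind of induction rule.

\begin{theorem}
\label{thm:finite}
The logic of $\G$ can be axiomatised by finitely many axiom schemes, with \ax{MP} and \ax{Nec}, if and only if $\G$ is tame. The same holds if finitely many further schematic, globally sound rules with finitely many premises are allowed.
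\end{theorem}
\begin{proof}
If $\G$ is tame, apply Theorem~\ref{thm:tame}; as usual, \ax{Prop} can be replaced by finitely many schemes. Suppose that $\G$ is not tame, and consider a sound finite system of either kind. Write its axioms and rules with atoms in place of the schematic letters. Let $\Sigma$ be the set of all their subformulas, and take $m>|\Sigma|$.

By Lemma~\ref{lem:repair}, under any valuation on $F_m$ the axioms hold at all states, and the rules preserve truth at all states. The same is true of their substitution instances, since substitution amounts to a change of valuation. So every theorem of the system is valid on $F_m$. The negation of the formula in Lemma~\ref{lem:diagram} is therefore valid but not derivable.
\end{proof}

\section{Strong completeness}
\label{sec:strong}

A system is \emph{strongly complete} if every consistent set of formulas is satisfiable. For a sound and complete system this is equivalent to \emph{compactness}: a set is satisfiable whenever all its finite subsets are. Common belief is usually not compact, because the paths it requires may be arbitrarily long. Private members let us shorten them.

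\begin{lemma}
\label{lem:three}
Let $M_\Sigma$ be built from \sysI, and let $G$ have a private member. If $C_G\psi\in\Sigma$ is false at $s$, then a $G$-path of length at most three leads from $s$ to a state where $\psi$ is false.
\end{lemma}
\begin{proof}
Let $p$ be private in $G$. Take a shortest $G$-path from $s$ to a state falsifying $\psi$, and suppose that its length exceeds three. By transitivity its first two steps are by different agents. So for some $k\in\{1,2\}$, the $k$th step is $tR_it'$ with $i\neq p$. Let $c\in T_i$ be the type of $t'$. Then $R_i(t)=\Cl_i(c)$, and $C_G\psi\notin c$ by Lemma~\ref{lem:truth}. Choose $v\in W_i$ of type $c$, and $y\in S_G(v)$ with $\psi\notin y$. By Lemmas~\ref{lem:shortcut} and~\ref{lem:truth}, some state in $\Cl_i(c)$ has an $R_p$-successor falsifying $\psi$. This gives a path of length $k+1\leq3$, a contradiction.
\end{proof}

\begin{theorem}
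\label{thm:strong}
The logic of $\G$ is compact if and only if every group has a private member. This is therefore exactly when \sysI\ is strongly complete, and, for tame $\G$, exactly when \sysG\ is. In particular, \sysn\ is strongly complete for every $n\geq2$.
\end{theorem}
\begin{proof}
Suppose that every group has a private member, and let $\Phi$ be finitely satisfiable. Let $\phi^\flat(x)$ be the first-order translation of $\phi$ in which $C_G$ quantifies over the endpoints of $G$-paths of length at most three. Let $\Theta$ be the first-order theory consisting of the KD45 conditions and all sentences
\[
\forall x\forall y\big(((C_G\psi)^\flat(x)\wedge xR_iy)\to(C_G\psi)^\flat(y)\big)\qquad(i\in G).
\]
In a model of $\Theta$, the truth of $(C_G\psi)^\flat$ is preserved along all $G$-paths. By induction on $\phi$, it follows that $\phi^\flat$ and $\phi$ hold at the same states of such a model.

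Take a finite part of $\Theta\cup\{\phi^\flat(x):\phi\in\Phi\}$. Let $\Sigma$ be finite and closed under subformulas, and let it contain all the modal formulas whose translations occur in that part. By Lemma~\ref{lem:three} and induction, $\phi^\flat$ and $\phi$ hold at the same states of $M_\Sigma$ for all $\phi\in\Sigma$. So $M_\Sigma$ satisfies the chosen sentences of $\Theta$. The chosen members of $\Phi$ are jointly consistent, so they hold together at a state of $M_\Sigma$. By first-order compactness the whole set has a model, and that model satisfies $\Phi$ at a state.

For the converse we adapt the standard counterexample to compactness (compare \cite[Remark 5]{humml}). Suppose that $G=\{g_0,\dots,g_{d-1}\}$ has $d$ members, none of them private. Then $d\geq2$. For each $i\in G$ choose a group $H_i\ni i$ with $G\not\subseteq H_i$. The set
\[
\{\hc_Gq\}\cup\{C_{H_{i_1}}\cdots C_{H_{i_k}}\neg q: k\geq1,\ i_1,\dots,i_k\in G\}
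\]
is unsatisfiable, since $R_i\subseteq R_{H_i}$. Given $m\geq1$, take the states $0,\dots,md$, with $q$ true only at $md$. Let $R_l(r)=\{r+1\}$ if $r<md$ and $l=g_{r\bmod d}$, and let $R_l(r)=\{r\}$ otherwise. As $d\geq2$, this is a KD45 model. An $H_i$-path advances by at most $d-1$. So state $0$ satisfies $\hc_Gq$ and all the other formulas with $k\leq m$. Hence the set is finitely satisfiable.
\end{proof}

\section{Other kinds of individual belief}
\label{sec:weak}

For a single group, the logic over K45 agents is announced without details in \cite{agotnes}, where the cases K5 (Euclidean relations) and KB (symmetric relations) are left open. All three have short proofs.

\begin{theorem}
\label{thm:weak}
For every $\G$, the same sets of formulas are satisfiable in serial Euclidean models as in KD45 models. For $\G=\{N\}$ with $|N|=n\geq2$, the system \sysn\ without \ax{D} is sound and strongly complete for K45 models and for K5 models, and KB4 is sound and strongly complete for KB models.
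\end{theorem}
\begin{proof}
A Euclidean relation $R$ restricts to an equivalence relation on the states that have a predecessor. Each non-empty set $R(s)$ lies within one class, and that class is the set of successors of $s$ under the transitive closure of $R$. So the transitive closure is Euclidean. Replacing each $R_i$ by its transitive closure preserves seriality and changes no $R_G$. This proves the first statement, and it reduces K5 to K45.

The soundness proof for \sysn\ without \ax{D} works for K45 models if we ignore the agents who have no successor at the state in question. Let $w$ be an MCS of that system. If $C_N\bot\in w$, then $w$ is satisfied in a one-state model with empty relations. Otherwise, by \ax{Cc}, the submodel of the canonical model generated by $w$ is serial. All theorems of \sysn\ then hold throughout that submodel. So $w$ is \sysn-consistent, and it has a KD45 model by Theorem~\ref{thm:strong}.

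If each $R_i$ is symmetric, then $R_N$ is symmetric and transitive. Conversely, every symmetric and transitive relation arises as $R_N$, by giving it to all the agents. KB4 is sound and strongly complete for such relations \cite{brv}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The axiomatisation of common belief for one group of KD45 agents extends to every family of groups over a finite set of agents. The form of the extension is governed by the private members. One private member in each group is exactly what compactness requires. Two private members in each group that has a stray member is exactly what finite axiomatisability requires. In particular, with three or more agents, deleting the singleton groups from the standard language turns a finitely axiomatisable logic into one that is not.

Both classifications are for KD45, and hence also KD5, agents. We have not determined the dividing lines for other kinds of agents, such as S5. For families that are not tame, it also remains open whether there is an infinite set of axiom schemes that uses only finitely many schematic letters.

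\begin{thebibliography}{9}

\bibitem{agotnes}
Thomas {\AA}gotnes. Common belief revisited. arXiv:2602.15403, 2026. Also in the Festschrift for Andreas Herzig, College Publications, 2025.

\bibitem{brv}
Patrick Blackburn, Maarten de Rijke, and Yde Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{fhmv}
Ronald Fagin, Joseph Y. Halpern, Yoram Moses, and Moshe Y. Vardi. \emph{Reasoning About Knowledge}. MIT Press, 1995.

\bibitem{hs}
Joseph Y. Halpern and Richard A. Shore. Reasoning about common knowledge with infinitely many agents. \emph{Information and Computation}, 191(1):1--40, 2004. arXiv:cs/9909014.

\bibitem{hughes}
G. E. Hughes. Every world can see a reflexive world. \emph{Studia Logica}, 49:175--181, 1990.

\bibitem{humml}
Merlin Humml and Lutz Schr\"oder. Common knowledge of abstract groups. In \emph{Proceedings of AAAI}, 2023. arXiv:2211.16284.

\end{thebibliography}

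\end{document}
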